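# Counterfactual Inference With Instrumental Variables: Generic Identifiability Without Triangularity Or Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual reasoning under hidden confounding usually rests on assumptions about the shape of the causal mechanism. Flow IV (Braun et al., 2025) uses an instrumental variable (IV) and requires the true and the learned outcome function to be triangular and monotonic in a known order. In this paper, we show that for a generic smooth noise density these restrictions can be removed. Every Hölder-regular invertible model that reproduces the observed distribution gives the true counterfactuals, whatever its treatment function. The true outcome function is only assumed to be Hölder continuous, and need not be invertible. A scalar instrument can suffice for treatments and outcomes of any dimension. The result holds for each fixed smooth, nondegenerate treatment function under a relevance condition that is necessary and sufficient. We also show that finitely many instrument values never suffice for smooth densities, and that the original Flow IV theorem does not hold as stated.

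## 1. Introduction

Many decisions concern a single unit. A farmer who has seen this year's yield and grain quality may ask what both would have been, on the same field, with a different amount of fertilizer. Answering this counterfactual question requires recovering the latent characteristics of the field and carrying them over to a new treatment.

With observational data, those characteristics may also have driven the choice of treatment. An instrumental variable (IV) addresses this by moving the treatment while being independent of the latent factors. A natural strategy is to fit an invertible generative model whose latent variable is independent of the instrument, and to read counterfactuals off that model. The strategy is justified only if every model that fits the data gives the right answer.

Braun et al. (2025) propose such a method, Flow IV, together with an identifiability theorem. They assume that the true outcome function is triangular and monotonic, that the learned function has the same ordering, and that every treatment value is possible under every instrument value. They leave open how to enforce triangularity in flexible architectures. In addition, their assumptions do not imply identifiability, as we show in Section 5.

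In this work, we prove an identifiability theorem that needs no triangularity, monotonicity or positivity assumption. It also does not assume that the true outcome function is invertible: an invertible model either fails to fit or is correct. In exchange, we require a smooth true treatment function, Hölder regularity, an exact relevance condition, and a noise density outside a meagre exceptional set. The last two requirements cannot be dropped. We complement the theorem with a probability-one version and a sharp threshold on the support of the instrument.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, Section 4 applies them to flow models, and Section 5 gives examples and counterexamples. Section 6 discusses limitations. The proofs are in Appendix A.

## 2. Background and Related Work

We first describe the data-generating processes (DGPs) and the models fitted to them, and then compare with existing results.

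### 2.1 Problem Setup

The instrument $Z$ takes values in a connected open set $\mathcal Z\subseteq\mathbb R^k$. Unless stated otherwise, it has full support in $\mathcal Z$. The treatment $A$ takes values in $\mathbb R^m$ and the outcome $Y$ in a Borel set $\mathcal Y\subseteq\mathbb R^n$.

**SCM 1.**
$$A=f_A(Z,U_A),\qquad Y=f_Y(A,U_Y),\qquad Z\perp\!\!\!\perp (U_A,U_Y).$$

In this structural causal model (SCM), the noise terms $U_A\in\mathbb R^w$ and $U_Y\in\mathbb R^\ell$ may be dependent, and $\ell$ may differ from $n$. We write $p$ for their joint density on $\mathbb R^d$, where $d=w+\ell$, and $x=(v,u)$ for a value of $(U_A,U_Y)$. The set of possible treatments is $\mathcal A=f_A(\mathcal Z\times\mathbb R^w)$.

An observation $(a,y)$ determines the outcome under every other treatment exactly when, for all $a,a',u,u'$,
$$f_Y(a,u)=f_Y(a,u')\iff f_Y(a',u)=f_Y(a',u'). \tag{1}$$
This is the uniqueness condition of Braun et al. (2025). We do not assume it.

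A function is *locally Hölder* if each point has a neighbourhood on which it is Hölder continuous with some positive exponent. This class is closed under composition and contains all locally Lipschitz neural networks.

**Definition 1 (Invertible model).** An *invertible model* is an SCM of the form of SCM 1 with outcome function $g:\mathcal A\times\mathbb R^q\to\mathcal Y$, together with a measurable abduction map $T:\mathcal A\times\mathcal Y\to\mathbb R^q$ such that $T(a,g(a,\tilde u))=\tilde u$. Its treatment function, its noise distribution and $q$ are arbitrary. The model

1. is *regular* if $g$ is continuous and $T$ is locally Hölder;
2. *fits* if it generates the true distribution of $(Z,A,Y)$;
3. is *correct* if there is a function $\psi$ such that, for all $a\in\mathcal A$ and $u\in\mathbb R^\ell$,
$$T(a,f_Y(a,u))=\psi(u),\qquad f_Y(a,u)=g(a,\psi(u)). \tag{2}$$

Given $(a,y)$, the model predicts $g(a',T(a,y))$ under treatment $a'$. By (2), a correct model returns the true value $f_Y(a',u)$ for every unit. If $f_Y(a,\cdot)$ is a bijection onto $\mathcal Y$, then $\psi$ is invertible and (2) gives the conclusion of Theorem 1 of Braun et al. (2025).

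We call $f_Y$ *regularly invertible* if it is continuous and $T_0(a,f_Y(a,u))=u$ for some locally Hölder $T_0$. Whenever we speak of derivatives of $T$, we take $\mathcal Y=\mathbb R^n$.

### 2.2 Related Work

One line of work restricts the treatment function so that its noise can be recovered (Imbens and Newey, 2009). With monotonicity in both equations, a discrete instrument can then suffice (Torgovitsky, 2015; D'Haultfœuille and Février, 2015). Gunsilius (2026) treats vectors, with a cyclically monotone treatment function and an outcome class that would be identified without confounding. These theorems only exclude competing models that obey the same restriction on the treatment function.

A second line leaves the treatment function free, as we do for competing models. For a scalar monotonic outcome, Chernozhukov and Hansen (2005) obtain global identification from a completeness-type condition, and Chen et al. (2014) obtain local identification. Kono (2024) studies vector outcomes with discrete treatments and outcome functions that are gradients of convex functions. Linear completeness conditions are known to be generic (Chen et al., 2014; Andrews, 2017).

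The closest genericity result is due to Loh (2019). He proves global identification of a scalar additive model for a topologically generic joint density of treatment, error and instrument, and gives analogous results for scalar quantile regression. Our theorem covers vector outcomes with no shape restriction. It also keeps $f_A$ fixed, so it applies within a narrow design such as $A=Z+U_A$.

For bijective causal models, Nasr-Esfahany et al. (2023) give an IV result for scalar outcomes and discrete treatments. Their result for vector outcomes needs observed covariates that remove the confounding, as does the characterization by Braun et al. (2026). Table 1 summarizes the comparison.

| Approach | Outcome function | Competing treatment functions |
|---|---|---|
| Torgovitsky; D'Haultfœuille and Février | Scalar, monotonic | Monotonic |
| Gunsilius | Vector, identified without confounding | Cyclically monotone |
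| Chernozhukov and Hansen; Loh | Scalar, monotonic or additive | Unrestricted |
| Flow IV (see Section 5.1) | Vector, triangular, monotonic | Unrestricted |
| **This paper** | Truth: locally Hölder. Model: regular invertible | Unrestricted |

*Table 1: Structural restrictions in IV results for continuous treatments. Each result also needs conditions on the distribution.*

## 3. Identifiability of the Outcome Function

We begin with two assumptions. Both concern only the true treatment function.

**Assumption 1 (Smooth Treatment).** *The function $f_A$ is $C^\infty$ on $\mathcal Z\times\mathbb R^w$, and $\partial f_A/\partial v$ has rank $m$ everywhere.*

The treatment is then continuously distributed, and $\mathcal A$ is open and connected. We allow $w>m$, so $U_A$ need not be recoverable from $(Z,A)$.

**Assumption 2 (Connecting IV).** *If $\kappa:\mathcal A\to\mathbb R$ is locally Hölder and $z\mapsto\kappa(f_A(z,v))$ is constant for every $v$, then $\kappa$ is constant.*

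In words, the instrument changes every nontrivial feature of the treatment for at least one unit. This is a Hölder version of the measurable separability condition of Florens et al. (2008). It holds if, for each $a\in\mathcal A$, the columns of $\partial f_A/\partial z$ at the points with $f_A(z,v)=a$ together span $\mathbb R^m$ (Claim 2 in Appendix A). For example, it holds for
$$A=U_A+(Z,Z^2,\dots,Z^m)$$
with a scalar $Z$ on an arbitrarily short interval.

Let $\mathcal P$ be the set of probability densities in the Schwartz space on $\mathbb R^d$, with the topology given by the norms
$$\|p\|_{(r)}=\max_{|\beta|\le r}\ \sup_x\ (1+|x|)^r|\partial^\beta p(x)|,\qquad r=0,1,\dots$$
This space is completely metrizable. A subset is *residual* if its complement is a countable union of nowhere dense sets. Residual sets are dense by Baire's theorem.

**Theorem 1 (Identifiability).** *Let Assumption 1 hold. There is a residual set $\mathcal G\subseteq\mathcal P$ of positive densities, depending only on $f_A$, with the following properties.*

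*(i) Let $p\in\mathcal G$ and let $\chi:\mathcal A\times\mathbb R^\ell\to\mathbb R$ be locally Hölder. Then $\chi(A,U_Y)\perp\!\!\!\perp Z$ if and only if $z\mapsto\chi(f_A(z,v),u)$ is constant for every $(v,u)$.*

*(ii) Let Assumption 2 hold and let $p\in\mathcal G$. For every locally Hölder $f_Y$, every regular invertible model that fits is correct.*

*(iii) Let Assumption 2 fail. For every noise distribution and every regularly invertible $f_Y$, some regular invertible model fits and predicts wrong counterfactuals.*

Part (i) is the core of the result. It says that a statistic whose distribution is unaffected by the instrument is unaffected for each individual unit. In general, a statistical model can have many unrelated statistics with parameter-free distributions (Basu, 1959). Part (i) determines all the Hölder ones here.

The proof adds a small, tightly clustered subpopulation to the noise distribution. If $\chi$ moves with $z$ on the cluster, the cluster crosses some level of $\chi$ abruptly. The remaining population responds smoothly to $z$, uniformly over all events, and cannot offset that crossing.

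A residual set need not have probability one under a given random choice of density. For smoother models we also have a probability-one statement. Fix an integer $r\ge1$ and a smooth probability density $b$ with compact support in $(0,1)^d$. Define
$$\xi(x)=\sum_{j\ge1}2^{-j(r+1)}\sum_{i\in\mathbb Z^d}\theta_{j,i}\,b(2^jx-i),\qquad \theta_{j,i}\overset{\text{iid}}{\sim}\operatorname{Unif}[0,1].$$

**Theorem 2 (Random Noise Densities).** *Let Assumption 1 hold. Let $p_0$ be any compactly supported $C^r$ density, let $\varepsilon>0$, and let $p\propto p_0(1+\varepsilon\xi)$. Fix an integer $s>(d+2)(m+\ell)$. With probability one, for every $C^s$ function $\chi$ with $\chi(A,U_Y)\perp\!\!\!\perp Z$, the map $z\mapsto\chi(f_A(z,v),u)$ is constant whenever $p_0(v,u)>0$.*

*Suppose also that $\{p_0>0\}=\mathcal V\times\mathcal U$ and that the restriction of $f_A$ to $\mathcal Z\times\mathcal V$ satisfies Assumption 2. On the same event, whenever $f_Y$ and $T$ are $C^s$, a regular invertible model that fits satisfies (2) on $f_A(\mathcal Z\times\mathcal V)\times\mathcal U$.*

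The same perturbation distribution works for every $p_0$, as in the notion of prevalence (Hunt et al., 1992). The required order $s$ does not grow with $r$.

We next ask how many values the instrument must take.

**Theorem 3 (Support of the Instrument).** *Let Assumption 1 hold, and let $Z$ have support $S\subseteq\mathcal Z$.*

*(i) Suppose that $S$ is finite and that $(A,U_Y)$ has a $C^\infty$ density on $\mathcal A\times\mathbb R^\ell$ given each value of $Z$. For every regularly invertible $f_Y$, some regular invertible model fits and predicts wrong counterfactuals. It has the form $g(a,\cdot)=f_Y(a,\Psi_a^{-1}(\cdot))$, where $\Psi_a$ is a triangular increasing diffeomorphism, jointly smooth in $(a,u)$.*

*(ii) Suppose that $k=1$ and that $S$ has a limit point $z_*\in\mathcal Z$. Suppose that for each $a\in\mathcal A$ the vectors $\partial_zf_A(z_*,v)$ with $f_A(z_*,v)=a$ span $\mathbb R^m$. Then, for a residual set of $p\in\mathcal P$, whenever $f_Y$ and $T$ are $C^1$, a regular invertible model that fits is correct.*

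For $A=Z+U_A$ with a bounded scalar instrument, this is an exact threshold. Identification among $C^1$ invertible models holds for a generic density in $\mathcal P$ if $S$ is infinite, and for none if $S$ is finite. Part (i) also shows that, for smooth densities, the restrictions on competing treatment functions in the discrete-instrument literature cannot simply be removed.

## 4. Consequences for Flow IV

A trained flow reproduces the data distribution only approximately. The next result covers this case and places no ordering constraint on the architecture.

**Corollary 4 (Consistency).** *Let Assumptions 1 and 2 hold, let $p\in\mathcal G$ and $\mathcal Y=\mathbb R^n$, and let $f_Y$ be locally Hölder. Let $(g_j,T_j)$ be invertible models with a common $q$ whose observed distributions converge weakly to the true one. Suppose that on each compact set, $g_j$ and $T_j$ are bounded and Hölder with bounds and exponents that do not depend on $j$. Then*
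$$g_j\big(a',T_j(a,f_Y(a,u))\big)\longrightarrow f_Y(a',u)$$
*locally uniformly in $(a,a',u)$. If $f_Y$ violates (1), no such sequence exists.*

For instance, let $Y=U_Y^{(1)}+A\,U_Y^{(2)}$, which violates (1). For $p\in\mathcal G$, a uniformly regular family of invertible models stays a positive distance from the observed distribution. The misspecification is therefore visible at the population level.

## 5. Examples

We first show why the relevance condition and the exceptional set are needed. We then give an explicit family in which identifiability can be checked directly.

### 5.1 Counterexamples

In both examples, $Z$ is standard normal and $Y=U_Y$ is scalar, so the treatment has no effect.

**DGP 1.** Let $(V_1,V_2,U_Y)$ be nondegenerate Gaussian, $U_A=(V_1,V_2)$ and $A=(Z+V_1,V_2)$. The outcome function is monotonic and $p_{A\mid Z}>0$, so both assumptions of Braun et al. (2025) hold. Now set
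$$g(a,\tilde u)=a_2+\tilde u,\qquad \tilde U_Y=U_Y-V_2 .$$
This model generates the same data and satisfies $(U_A,\tilde U_Y)\perp\!\!\!\perp Z$. Since $g$ depends on $a$, the conclusion of their Theorem 1 fails. Their proof infers from positivity that every unit can be moved to every treatment value, which is false here. This DGP violates our Assumption 2.

**DGP 2.** Let $(V,U_Y)$ have any density in $\mathcal P$, and let $R\sim\operatorname{Unif}[0,\delta]$ be independent of $(Z,V,U_Y)$. Put $U_A=V+R$ and $A=Z+U_A$, so that Assumptions 1 and 2 hold. The residue $A\bmod\delta$ is uniform and independent of $(Z,U_Y)$. Hence
$$\tilde U_Y=U_Y-\sin(2\pi A/\delta)$$
is independent of $Z$. By Claim 1 in Appendix A, the wrong outcome function $g(a,\tilde u)=\tilde u+\sin(2\pi a/\delta)$ belongs to a model that fits.

This is the classical failure of bounded completeness at a zero of a characteristic function (see Mattner, 1993). As $\delta\to0$, the density of $(U_A,U_Y)$ converges in $\mathcal P$ to that of $(V,U_Y)$. The exceptional densities are thus dense, and "residual" in Theorem 1 cannot be replaced by "open and dense".

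### 5.2 An Explicit Identified Family

In the next DGP, the instrument changes both the level of the treatment and the strength of confounding.

**DGP 3.** Let $A=\alpha(Z)+B(Z)U_Y+W$, where $W\sim\mathcal N(0,I_m)$, the variables $Z,U_Y,W$ are independent, and $\mathbb E\,e^{c|U_Y|^2}<\infty$ for some $c>0$. Here $U_A=(U_Y,W)$, and no joint noise density is needed.

**Proposition 5.** *Suppose that no nonzero real-analytic function on $\mathbb R^{m\times(\ell+1)}$ vanishes almost surely at $(\alpha(Z),B(Z))$. Then for every measurable $f_Y$, every invertible model that fits, regular or not, satisfies (2) for almost every $(a,u)$ with respect to $\mathrm{Leb}\otimes P_{U_Y}$.*

The condition holds if $(\alpha(Z),B(Z))$ has a density. It also holds if $Z$ is uniform on any interval and the entries of $(\alpha,B)$ are $\sin(\omega_iZ)$ with rationally independent frequencies, hence for almost every $\omega$. Indeed, an analytic function that vanishes along this curve on an interval vanishes along the whole curve, which is dense in a cube by Kronecker's theorem.

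## 6. Discussion

We showed that, for generic noise, independence from the instrument determines an invertible model up to a relabelling of its latent variable. No ordering or monotonicity is needed, and a model that fits is correct even if invertibility of the truth was never assumed. Assumption 2 is exactly the relevance condition this requires.

The guarantee does not cover every density. For example, if $\ell\ge2$ and $U_Y$ is standard normal and independent of $U_A$, then rotating $U_Y$ by a treatment-dependent angle cannot be detected. The identifying signal in our proofs can also be very small, and we claim no convergence rates. Whether Theorem 1 extends from Hölder to merely continuous abduction maps remains open.

## Appendix A. Technical Proofs

We first prove two claims used in the main text.

**Claim 1 (Fitting models).** *A measurable pair $(g,T)$ with $T(a,g(a,\tilde u))=\tilde u$ belongs to an invertible model that fits if and only if*
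$$T(A,Y)\perp\!\!\!\perp Z\qquad\text{and}\qquad g(A,T(A,Y))=Y\ \text{ a.s.} \tag{3}$$

*Proof.* Both properties hold within the model and depend only on the observed distribution, so they are necessary.

Conversely, put $\tilde U_Y=T(A,Y)$ and $\tilde U_A=(\tilde U_Y,R)$, with $R$ uniform and independent of everything else. Let the treatment function use $R$ to sample from the conditional distribution of $A$ given $(Z,\tilde U_Y)$. By (3), the noise is independent of $Z$ and the model fits. ∎

**Claim 2 (A sufficient condition for Assumption 2).** *Under Assumption 1, the spanning condition stated after Assumption 2 implies Assumption 2.*

*Proof.* Fix $a_0\in\mathcal A$. For $i=1,\dots,m$, choose $(z_i,v_i)$ with $f_A(z_i,v_i)=a_0$ and $e_i\in\mathbb R^k$ such that the vectors $\partial_zf_A(z_i,v_i)e_i$ form a basis. By Assumption 1, there are smooth maps $s_i$ near $a_0$ with $s_i(a_0)=v_i$ and $f_A(z_i,s_i(a))=a$.

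Put $\Phi^i_t(a)=f_A(z_i+te_i,s_i(a))$. Any $\kappa$ as in Assumption 2 satisfies $\kappa\circ\Phi^i_t=\kappa$. The map
$$(t_1,\dots,t_m)\mapsto\Phi^m_{t_m}\circ\dots\circ\Phi^1_{t_1}(a_0)$$
has an invertible derivative at $0$, so its image contains a neighbourhood of $a_0$. Hence $\kappa$ is locally constant on the connected set $\mathcal A$. ∎

**Notation.** Let $F_z(v,u)=(f_A(z,v),u)$. For integrable $\pi$, let $P^\pi_z$ be the image of the signed measure $\pi(x)\,dx$ under $F_z$. For continuous $\chi$, write $X(z,x)=\chi(F_z(x))$.

We call $\chi$ *ancillary* for $p$ if its distribution under $P^p_z$ is the same for all $z$ in the support of $Z$. This distribution is weakly continuous in $z$, so ancillarity is equivalent to $\chi(A,U_Y)\perp\!\!\!\perp Z$.

Consider a compact segment $z_t=z+te$ in $\mathcal Z$ and distinct nodes $t_0,\dots,t_N$ on it. Let $c_1,\dots,c_N$ be the Lagrange weights, which satisfy $Q(t_0)=\sum_lc_lQ(t_l)$ for all polynomials $Q$ of degree below $N$. Define
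$$\Delta^\pi=P^\pi_{z_{t_0}}-\sum_{l=1}^Nc_l\,P^\pi_{z_{t_l}} .$$
The weights sum to one. So if $\chi$ is ancillary for $p$ and the points $z_{t_l}$ lie in the support of $Z$, then
$$\int\phi(\chi)\,d\Delta^p=0\quad\text{for every bounded Borel function }\phi. \tag{4}$$
For equally spaced nodes in monotone order, $c_l=(-1)^{l+1}\binom Nl$ and $1+\sum_l|c_l|=2^N$.

The following lemma bounds $\Delta^\pi$ uniformly over all events.

**Lemma 6.** *Let Assumption 1 hold. Fix the segment, $N\ge1$ and a compact set $K_0\subset\mathbb R^d$. There is a constant $C$ such that, for all nodes and all $\pi\in C^N$ supported in $K_0$,*
$$\|\Delta^\pi\|_{\mathrm{TV}}\le C\,\|\pi\|_{C^N}\max_l|t_l-t_0|^N .$$

*Proof.* Let $J=\partial_vf_A(z_t,v)$ and
$$\gamma(t,v)=J^\top(JJ^\top)^{-1}\partial_tf_A(z_t,v).$$
This vector field is smooth and satisfies $J\gamma=\partial_tf_A$. For a smooth function $h$ with $|h|\le1$, the chain rule gives
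$$\partial_t\,[h(F_{z_t}(x))]=\gamma\cdot\nabla_v\,[h(F_{z_t}(x))].$$

Put $G(t)=\int h\,dP^\pi_{z_t}$, $\pi_0=\pi$ and $\pi_{j+1}=\partial_t\pi_j-\operatorname{div}_v(\pi_j\gamma)$. Repeated integration by parts yields
$$G^{(j)}(t)=\int h(F_{z_t}(x))\,\pi_j(t,x)\,dx,\qquad j\le N.$$
Hence $|G^{(N)}|\le C\|\pi\|_{C^N}$, with $C$ independent of $h$. The remainder formula for polynomial interpolation gives
$$\Big|\int h\,d\Delta^\pi\Big|\le\frac{\sup|G^{(N)}|}{N!}\prod_{l=1}^N|t_l-t_0| .$$
Taking the supremum over $h$ proves the lemma. ∎

### Proof of Theorem 1

*Step 1: a countable reduction.* Take $z,z'\in\mathbb Q^k$ whose connecting segment lies in $\mathcal Z$, a point $x_0\in\mathbb Q^d$, and an integer $L\ge1$. Put $z_t=z+t(z'-z)$. Let $\mathcal K$ be the class of continuous $\chi$ such that
$$X(z',x_0)-X(z,x_0)\ge 1/L \tag{5}$$
and, for $t,t'\in[0,1]$ and $x,x'$ in the closed unit ball around $x_0$,
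$$|X(z_t,x)-X(z_{t'},x')|\le L\big(|t-t'|+|x-x'|\big)^{1/L}. \tag{6}$$

There are countably many such classes. They cover every locally Hölder $\chi$ for which some $X(\cdot,x)$ is nonconstant. To see this, note that $\mathcal Z$ is connected, so $X(\cdot,x)$ is nonconstant on some ball in $\mathcal Z$. By continuity we can choose rational $z,z'$ in that ball and rational $x_0$ with a positive difference in (5). A locally Hölder function is Hölder on compact sets, so (5) and (6) hold for large $L$.

Fix a class $\mathcal K$. We show that
$$\mathcal E=\{p\in\mathcal P:\text{ some }\chi\in\mathcal K\text{ is ancillary for }p\}$$
is nowhere dense.

*Step 2: adding a cluster.* Let $O\subseteq\mathcal P$ be open and nonempty. By smooth truncation and renormalization, $O$ contains a compactly supported $p_0$. It also contains a $\|\cdot\|_{(r)}$-ball of $\mathcal P$ around $p_0$ for some $r$. For a large integer $M$, set
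$$\eta=(8L^2M)^{-L},\qquad \epsilon=\eta^{d+r+1},\qquad N=L(d+r+1)+1 .$$
Let $b_\eta(x)=\eta^{-d}b_*((x-x_0)/\eta)$, where $b_*$ is a smooth probability density supported in the unit ball. Put
$$p_M=(1-\epsilon)p_0+\epsilon\, b_\eta .$$
Since $\|b_\eta\|_{(r)}=O(\eta^{-d-r})$, we have $\|p_M-p_0\|_{(r)}=O(\eta)$. Thus $p_M\in O$ for large $M$. Moreover, $M^{-N}=o(\epsilon)$.

*Step 3: the cluster crosses a level abruptly.* Take $M>N$ so large that $L(N/M)^{1/L}\le1/(2L)$. For $\chi\in\mathcal K$, put
$$y_i=X(z_{i/M},x_0),\qquad \bar y_i=\max_{0\le j\le i}y_j .$$
By (6), $\bar y_N\le y_0+1/(2L)$. By (5), $\bar y_M\ge y_0+1/L$. So there is an $i$ with $N<i\le M$ and $\bar y_i-\bar y_{i-1}\ge1/(2LM)$. For this $i$,
$$y_j\le y_i-\frac1{2LM}\qquad\text{for all }j<i .$$

On the support of $b_\eta$, (6) gives $|X(z_{j/M},x)-y_j|\le L\eta^{1/L}=1/(8LM)$. Consider the event
$$E=\Big\{\chi>y_i-\frac1{4LM}\Big\}.$$
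Under $P^{b_\eta}_{z_{j/M}}$, it has probability one for $j=i$ and probability zero for $j<i$. With the nodes $t_l=(i-l)/M$ for $l=0,\dots,N$, we obtain $\Delta^{b_\eta}(E)=1$.

*Step 4: the rest cannot compensate.* Lemma 6 gives $|\Delta^{p_0}(E)|\le CM^{-N}$, with $C$ independent of $M$ and $\chi$. So we can fix $M$ such that $p_M\in O$ and, for every $\chi\in\mathcal K$ with its nodes and event,
$$\Delta^{p_M}(E)\ge\epsilon-CM^{-N}\ge\epsilon/2 .$$
If $\|p-p_M\|_{L^1}<2^{-N-1}\epsilon$, then $\Delta^p(E)>0$. By (4), no $\chi\in\mathcal K$ is ancillary for such a $p$. The $L^1$ norm is continuous on the Schwartz space, so $O$ has a nonempty open subset disjoint from $\mathcal E$. Hence $\mathcal E$ is nowhere dense.

*Step 5: part (i).* The densities that are positive on a given closed ball form an open set. This set is dense, because we can mix in a Gaussian. So the positive densities are residual. Let $\mathcal G$ consist of those that lie in none of the sets $\mathcal E$. Step 1 gives the "only if" direction of (i). The "if" direction holds because $\chi(A,U_Y)$ is then a function of $(U_A,U_Y)$.

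*Step 6: part (ii).* Suppose that a regular invertible model fits. Each coordinate of $(a,u)\mapsto T(a,f_Y(a,u))$ is locally Hölder, and it is ancillary by (3). Apply (i), and then Assumption 2 for each fixed $u$. This gives $T(a,f_Y(a,u))=\psi(u)$ with $\psi$ continuous.

By (3), $f_Y(A,U_Y)=g(A,\psi(U_Y))$ almost surely. Since $p>0$, the pair $(A,U_Y)$ has full support in $\mathcal A\times\mathbb R^\ell$. Both sides are continuous, so (2) holds everywhere.

*Step 7: part (iii).* Let $\kappa$ violate Assumption 2, and let $e_\ell$ be the last coordinate vector of $\mathbb R^\ell$. Put
$$T(a,y)=T_0(a,y)+\kappa(a)e_\ell,\qquad g(a,\tilde u)=f_Y(a,\tilde u-\kappa(a)e_\ell).$$
Then $T(A,Y)$ is a function of $(U_A,U_Y)$, so (3) holds. The model predicts $f_Y(a',u+(\kappa(a)-\kappa(a'))e_\ell)$. Since $f_Y(a',\cdot)$ is injective, this is wrong whenever $\kappa(a)\ne\kappa(a')$. ∎

### Proof of Theorem 2

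We use a covering argument in the style of Sauer et al. (1991). We also use the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1): a bounded subset of $C^s$ on a cube in $\mathbb R^D$ has, for $0<\delta\le1$, a supremum-norm $\delta$-net of size at most $\exp(C\delta^{-D/s})$.

Let $\pi=p_0(1+\varepsilon\xi)$. The bumps at each level have disjoint supports, so $\|\pi\|_{C^r}$ is bounded by a deterministic constant. Equation (4) is unaffected by replacing $p$ with $\pi$.

*Step 1: a countable reduction.* Suppose that $\chi\in C^s$ and that $X(\cdot,x)$ is nonconstant for some $x$ with $p_0(x)>0$. Then $\nabla_zX\ne0$ at a rational point $(z_0,x_0)$ with $p_0(x_0)>0$. At the corresponding point $\nabla_a\chi\ne0$, so $\nabla_vX(z_0,x_0)\neq0$ by Assumption 1.

Hence there are signed coordinate vectors $e\in\mathbb R^k$ and $e'\in\mathbb R^d$ and an integer $L$ such that, whenever $|z-z_0|\le1/L$ and $|x-x_0|\le1/L$,
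$$z\in\mathcal Z,\qquad p_0(x)\ge\tfrac1L,\qquad e\cdot\nabla_zX\ge\tfrac1L,\qquad e'\cdot\nabla_xX\ge\tfrac1L,\qquad|\nabla X|\le L .$$

Fix a finite union $K$ of closed cubes in $\mathcal A\times\mathbb R^\ell$ that contains $F_z(\operatorname{supp}p_0)$ for all these $z$. Let $\mathcal K$ be the class of $\chi$ that satisfy the inequalities above and a given integer bound on $\|\chi\|_{C^s(K)}$. There are countably many such classes. It suffices to show that each almost surely contains no ancillary function. Constants below may depend on the class.

*Step 2: many independent equations.* For large $j$, put
$$\lambda=2^j,\qquad\rho=L\sqrt d/\lambda,\qquad\tau=3L\rho .$$
Form $\Delta^\pi$ from the points $z_0+l\tau e$ for $l=0,\dots,r$. It is supported in $K$, and Lemma 6 gives $\|\Delta^\pi\|_{\mathrm{TV}}\le C\lambda^{-r}$.

Within distance $1/L$ of $x_0$, choose $J\ge c\lambda$ dyadic cubes $Q_1,\dots,Q_J$ of side $1/\lambda$. Take their centres $x_i$ on a line parallel to $e'$, at least $L(3\rho+Lr\tau)$ apart.

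Fix $\chi\in\mathcal K$. Let $\phi_i:\mathbb R\to[0,1]$ be $(1/\rho)$-Lipschitz, equal to one within distance $\rho$ of $X(z_0,x_i)$, and equal to zero at distance $2\rho$ or more. For $x\in Q_{i'}$, the distance from $X(z_0+l\tau e,x)$ to $X(z_0,x_i)$ is

- at most $\rho$, if $i'=i$ and $l=0$;
- at least $\tau/L-\rho=2\rho$, if $i'=i$ and $l\ge1$;
- at least $(3\rho+Lr\tau)-\rho-Lr\tau=2\rho$, if $i'\ne i$.

Let $D_i=\int\phi_i(\chi)\,d\Delta^\pi$. Condition on all coefficients of $\xi$ except the level-$j$ coefficients of $Q_1,\dots,Q_J$. By the three cases, $D_i$ is then an affine function of the coefficient of $Q_i$ alone, with slope at least $\sigma=c_1\lambda^{-r-1-d}$. Therefore
$$\Pr\big(|D_i|\le\sigma/4\text{ for all }i\big)\le2^{-J}. \tag{7}$$

*Step 3: a union bound.* Suppose that $\chi'$ is ancillary and $\sup_K|\chi-\chi'|\le\delta$. By (4),
$$|D_i|=\Big|\int\big(\phi_i(\chi)-\phi_i(\chi')\big)\,d\Delta^\pi\Big|\le C\delta\lambda^{1-r}.$$
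This is at most $\sigma/4$ if $\delta=c_2\lambda^{-d-2}$ with $c_2$ small.

Choose a deterministic $\delta$-net of $\mathcal K$ consisting of elements of $\mathcal K$, and apply (7) to each element. The event that $\mathcal K$ contains an ancillary function lies in an event of probability at most
$$\exp\!\big(C\lambda^{(d+2)(m+\ell)/s}\big)\,2^{-c\lambda}.$$
This tends to zero as $j\to\infty$, which proves the first statement. The second follows as in Step 6 of the previous proof. ∎

### Proof of Theorem 3

**Part (i).** We construct a smooth function of $(A,U_Y)$ that varies with $A$ and, jointly with $U_Y$, is independent of $Z$. The construction is a smooth, parametric counterpart of Lyapunov's convexity theorem.

*Step 1: balancing points.* Let $p_0,\dots,p_K$ be the conditional densities of $(A,U_Y)$, and put $\nu_i=p_i-p_0$. Since $U_Y\perp\!\!\!\perp Z$, each $\nu_i(\cdot,u)$ is integrable with integral zero for almost every $u$.

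The dimension of the span of the functions $\nu_i(\cdot,u)$ is lower semicontinuous in $u$. It therefore attains its maximum $D$ on an open set. Choose $u_0$ in this set at which the integrals vanish. Collect $D$ functions that are independent at $u_0$ into a vector $\nu$. For $u$ near $u_0$, the components of $\nu(\cdot,u)$ span all the $\nu_i(\cdot,u)$.

Suppose that $D\ge1$. A linear form that is nonnegative on every $\nu(a,u_0)$ vanishes on all of them, because the integral is zero. By independence, the form is zero. The convex cone generated by these vectors is therefore $\mathbb R^D$.

Write each signed coordinate vector as a positive combination of them, and add the resulting equations. This gives distinct points $a_1,\dots,a_J$ and weights $w_j>0$ such that the vectors $\nu(a_j,u_0)$ are nonzero, span $\mathbb R^D$, and satisfy
$$\sum_jw_j\,\nu(a_j,u_0)=0 .$$
If $D=0$, take $J=1$, $w_1=1$ and any $(a_1,u_0)$ with positive density. The equations below are then empty.

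*Step 2: balanced balls.* Define
$$\Phi(t,\rho,u)=\sum_{j=1}^J\rho_j^m\int_{|y|\le1}\nu(a_j+t\rho_jy,u)\,dy .$$
At $t=0$, $\rho_j=w_j^{1/m}$ and $u=u_0$, this smooth function vanishes and its derivative in $\rho$ has rank $D$. The implicit function theorem gives smooth positive functions $\rho_j(t,u)$ near $(0,u_0)$ with $\Phi=0$.

Put $R_j(t,u)=t\rho_j(t,u)$. Choose $t_0>0$ and a ball $O$ around $u_0$ small enough that the following holds for $0\le t\le t_0$ and $u\in O$: we have $\partial_tR_j>0$, and the closed balls with centres $a_j$ and radii $R_j(t,u)$ are disjoint subsets of $\mathcal A$. Their union $B_{t,u}$ satisfies $\int_{B_{t,u}}\nu\,da=t^m\Phi=0$. Hence
$$\int_{B_{t,u}}\nu_i(a,u)\,da=0\qquad\text{for all }i. \tag{8}$$

*Step 3: the wrong model.* Let $\beta$ be a smooth probability density with compact support in $(0,t_0)$. Set
$$\kappa(a,u)=\int_0^{t_0}\beta(t)\,\mathbf 1\{a\in B_{t,u}\}\,dt .$$
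In the $j$-th ball this equals $\int_{t(a,u)}^{t_0}\beta$, where $t(a,u)$ solves $R_j(t,u)=|a-a_j|$. It equals one near the centres, and zero near and outside the boundary of $B_{t_0,u}$. So $\kappa$ is smooth on $\mathcal A\times O$.

For $0<c\le1$, the set $\{\kappa(\cdot,u)\ge c\}$ is one of the $B_{t,u}$. By (8) and the vanishing total integrals, $\kappa(\cdot,u)$ maps each $\nu_i(a,u)\,da$ to the zero measure for almost every $u\in O$.

Take $\zeta\in C_c^\infty(O)$ with $\zeta(u_0)=1$, and put
$$\Psi_a(u)=u+\epsilon\,\zeta(u)\kappa(a,u)e_\ell .$$
The perturbation is smooth and compactly supported. For small $\epsilon>0$, each $\Psi_a$ is thus a triangular increasing diffeomorphism. By the previous paragraph, $\iint\phi(\Psi_a(u))\,\nu_i(a,u)\,da\,du=0$ for every bounded Borel $\phi$. This means that $\Psi_A(U_Y)\perp\!\!\!\perp Z$.

The pair $g(a,\tilde u)=f_Y(a,\Psi_a^{-1}(\tilde u))$ and $T(a,y)=\Psi_a(T_0(a,y))$ therefore satisfies (3). Its prediction for the unit $u_0$ is wrong whenever $\kappa(a,u_0)\ne\kappa(a',u_0)$. For small $t_0$, such pairs occur near $a_1$, within the support of the data.

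**Part (ii).** Assume that $S$ accumulates at $z_*$ from the right. The other case is symmetric.

Take a rational $x_0$ and an integer $L$ with $[z_*-1/L,z_*+1/L]\subset\mathcal Z$. Let $\mathcal K$ contain the $C^1$ functions $\chi$ with $\partial_zX\ge1/L$ and $|\nabla_xX|\le L$ whenever $|z-z_*|\le1/L$ and $|x-x_0|\le1/L$. If $\partial_zX(z_*,\cdot)$ is not identically zero, then $\chi$ or $-\chi$ lies in one of these countably many classes.

Take $O$, $p_0$ and $r$ as in Step 2 of the proof of Theorem 1, and put $N=d+r+2$. For arbitrarily small $\tau>0$, there are distinct nodes $t_0=z_*+\tau$ and $t_1,\dots,t_N\in(z_*,z_*+\tau/2)$, all in $S$. Set
$$\eta=\frac{\tau}{8L^2},\qquad\epsilon=\eta^{d+r+1},\qquad E=\Big\{\chi>X(t_0,x_0)-\frac{\tau}{4L}\Big\}.$$

For $\chi\in\mathcal K$ and $l\ge1$, we have $X(t_l,x_0)\le X(t_0,x_0)-\tau/(2L)$. Moving from $x_0$ to a point in the support of $b_\eta$ changes $X$ by at most $\tau/(8L)$. So $\Delta^{b_\eta}(E)=1$, while Lemma 6 gives $|\Delta^{p_0}(E)|\le C\tau^N=o(\epsilon)$.

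For small $\tau$, the density $p'=(1-\epsilon)p_0+\epsilon b_\eta$ lies in $O$ and satisfies $\Delta^{p'}(E)\ge\epsilon/2$. No $\chi\in\mathcal K$ is then ancillary for any $p$ with
$$\|p-p'\|_{L^1}<\frac{\epsilon}{2(1+\sum_l|c_l|)} .$$

Thus, for a residual set of positive densities, every $C^1$ ancillary $\chi$ satisfies
$$\nabla_a\chi(f_A(z_*,v),u)\cdot\partial_zf_A(z_*,v)=0\qquad\text{for all }(v,u).$$
The spanning condition gives $\nabla_a\chi=0$, so $\chi$ depends only on $u$. It also gives $f_A(z_*,\mathbb R^w)=\mathcal A$, so $(A,U_Y)$ has full support. Applying this to the coordinates of $T(a,f_Y(a,u))$ and using (3) and continuity yields (2). ∎

### Proof of Corollary 4

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $(g_j,T_j)$ converges locally uniformly to a locally Hölder pair $(g,T)$. The identity $T(a,g(a,\tilde u))=\tilde u$ passes to the limit.

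Let $(Z_j,A_j,Y_j)$ follow model $j$. By the extended continuous mapping theorem, along this subsequence,
$$\big(Z_j,\ T_j(A_j,Y_j),\ Y_j-g_j(A_j,T_j(A_j,Y_j))\big)\Rightarrow\big(Z,\ T(A,Y),\ Y-g(A,T(A,Y))\big).$$
On the left, the first two entries are independent and the third is zero. Both properties survive weak limits, so (3) holds.

By Claim 1 and Theorem 1(ii), the limit is correct. Every subsequential limit of the predictions is therefore $f_Y(a',u)$, which proves convergence. Finally, (2) shows that $f_Y(a,u)=f_Y(a,u')$ holds exactly when $\psi(u)=\psi(u')$. This implies (1), which proves the last statement. ∎

### Proof of Proposition 5

The moment argument below is of the kind used for random coefficient regression (Beran and Hall, 1992). Let $h$ be bounded and measurable, with $\mathbb E[h(A,U_Y)\mid Z]$ constant. With $\varphi$ the standard normal density, define
$$H(a,u)=\int h(a',u)\varphi(a'-a)\,da',\qquad G(\alpha,B)=\mathbb E\,H(\alpha+BU_Y,U_Y).$$

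The function $H$ is entire in $a$, with $|H(a+\mathrm ia'',u)|\le\|h\|_\infty e^{|a''|^2/2}$. Hence $G$ is holomorphic where $\|\operatorname{Im}B\|^2<c$, and in particular it is real-analytic. It is almost surely constant at $(\alpha(Z),B(Z))$, so it is constant.

Fix $\beta\in\mathbb R^\ell$ and put $M_j(\alpha)=\mathbb E[(\beta^\top U_Y)^jH(\alpha,U_Y)]$. Differentiate $G(\alpha,te_i\beta^\top)$ exactly $j$ times at $t=0$. This gives $\partial_{\alpha_i}^jM_j=0$ for all $j\ge1$ and all $i$. So $M_j$ is bounded and polynomial in each coordinate, and hence constant. The function $M_0=G(\cdot,0)$ is constant as well.

The moment condition allows us to sum the exponential series. It follows that $\mathbb E[e^{\mathrm i\beta^\top U_Y}H(\alpha,U_Y)]$ does not depend on $\alpha$. By uniqueness of Fourier transforms, $H(\alpha,U_Y)=H(0,U_Y)$ almost surely for each $\alpha$. Using rational $\alpha$ and continuity, $H(\cdot,u)$ is constant for $P_{U_Y}$-almost every $u$. Completeness of the Gaussian location family then gives $h(a,u)=H(0,u)$ almost everywhere.

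Apply this to the arctangent of each coordinate of $T(a,f_Y(a,u))$. We obtain the first identity in (2) almost everywhere. The second follows from (3), because the distribution of $(A,U_Y)$ is equivalent to $\mathrm{Leb}\otimes P_{U_Y}$. ∎
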